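\documentclass[11pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{How Invertible Operations Change \\ the Service Rate Region}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two generator matrices of the same linear code can have different service rate regions. Alfarano, Ravagnani, and Soljanin asked how such regions are related. We show that they obey a triangle inequality, and we determine to what extent this is the only constraint. Fix $k$ objects and finitely many invertible operations. Over sufficiently large fields, we characterize exactly the regions that occur when the Total Capacity Bound is sharp for all the resulting matrices. Over the same fields, every positive function obeying the triangle inequality gives the reciprocal maximal service rates of some code, up to scaling and a factor $(2+o(1))\ln k$. This factor is asymptotically optimal. Over every field, if further objects may be stored, the triangle inequality characterizes the joint regions up to scaling and arbitrarily small error. Finally, an invertible operation shrinks the largest inscribed standard simplex by a factor of at most $(k+1)/2$, while over large fields one matrix can outperform all systematic matrices of its code by a factor close to $k/2$. The codes we construct are in general at least exponentially long.
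\end{abstract}

\section{Introduction}

A coded storage system keeps linear combinations of $k$ data objects on $n$ servers of limited capacity. A request for an object can be sent to any group of servers able to decode it. The request rates that the system can sustain form a polytope, its \emph{service rate region} \cite{overview,polytope}. Much work has gone into computing or bounding this polytope, using projective geometry \cite{geometric}, the dual code \cite{ARS}, and combinatorial designs \cite{designs}.

Unlike the minimum distance, the region is not an invariant of the code. If $A$ is invertible, then $G$ and $AG$ generate the same code, but they decode the objects from different groups of servers. Alfarano, Ravagnani, and Soljanin \cite[Sec.~4.2]{ARS} posed the problem of understanding the effect of $A$ on the region. The problem matters for design, since the choice of $A$ affects neither the storage cost nor the erasure tolerance.

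The answers we are aware of concern particular codes. The region of a binary simplex code is the same for all $A$; see \cite{overview,oval}. Ly and Soljanin \cite{mds} studied a family of generator matrices of MDS codes with varying numbers of systematic columns. Di Giusto, Ravagnani, and Soljanin \cite{oval} showed that the three-dimensional MDS code of an oval has a non-systematic generator matrix whose region is the simplex of size $n/2$. For $q\ge 11$, this simplex contains the systematic region.
\\[0.5ex]
\textbf{Our contribution.}
We address the problem for arbitrary codes and any finite list of operations. Passing from $G$ to $AG$ amounts to requesting the columns of $A^{-1}$ instead of the standard basis vectors. A vector can always be recovered by recovering vectors that span it, so recovery costs satisfy a triangle inequality. Our main results are converses of this observation.
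\begin{enumerate}
\item Over large fields, we determine exactly which simplices occur simultaneously as sharp Total Capacity Bounds of one code. The condition is the triangle inequality for the size of a smallest recovery set, minus one (Theorem~\ref{thm:exact}).
\item The reciprocal of the maximal service rate satisfies the triangle inequality. Over large fields, every positive function satisfying it arises in this way, up to scaling and a factor $(2+o(1))\ln k$. The constant $2$ is optimal (Theorem~\ref{thm:distortion}).
\item Over every field, if further objects may be stored, a polytope can be approximated by scaled joint regions if and only if its facets satisfy the triangle inequality. Over large fields, no further objects are needed when $k$ is large compared with the number of facets, the ratio of the axis intercepts, and the accuracy (Theorem~\ref{thm:regions}).
\item No operation shrinks the largest inscribed standard simplex by a factor above $(k+1)/2$. Over large fields, the region of one generator matrix can contain those of all systematic ones, dilated by $k/2-\eps$ (Theorem~\ref{thm:systematic}).
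\end{enumerate}
These are existence results, and the codes involved are very long. Over a fixed small field and without further objects, we obtain the necessary conditions but not their converses.

Sec.~\ref{sec:model} sets up the problem, and Sec.~\ref{sec:bounds} gives bounds that hold for all generator matrices of a code. Sec.~\ref{sec:cubes} contains the main construction. Sec.~\ref{sec:main} proves the three characterizations, and Sec.~\ref{sec:sys} treats systematic matrices. Sec.~\ref{sec:end} lists open questions.

\section{Encoders and Joint Service Rate Regions}\label{sec:model}

In this section we place the regions of several generator matrices inside a single polytope.

\begin{notation}
Let $k\ge2$, and let $G\in\F_q^{k\times n}$ have rank $k$ and columns $G^1,\dots,G^n$. The columns correspond to servers of capacity~$1$. All-zero columns affect no region and may be discarded. The \textbf{encoders} of the code generated by $G$ are the matrices $AG$ with $A$ invertible. We write $E$ for a finite set of nonzero vectors of $\F_q^k$, and $e_1,\dots,e_k$ for the standard basis.
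\end{notation}

\begin{definition}
The \textbf{recovery sets} of a nonzero vector $v$ are the members of
$$\mR_v:=\{R\subseteq\{1,\dots,n\}\mid v\in\langle G^j\mid j\in R\rangle\}.$$
The \textbf{joint region} $\Lambda_E(G)$ consists of all $\lambda\in\R_{\ge0}^E$ for which there are numbers $\lambda_{v,R}\ge0$, with $v\in E$ and $R\in\mR_v$, such that
\begin{align}
\sum_{R\in\mR_v}\lambda_{v,R}&=\lambda_v &&\text{for } v\in E, \label{c1}\\
\sum_{v\in E}\ \sum_{R\in\mR_v,\ j\in R}\lambda_{v,R}&\le1 &&\text{for } 1\le j\le n. \label{c2}
\end{align}
The \textbf{service rate region} $\Lambda(G)$ is the joint region of $\{e_1,\dots,e_k\}$.
\end{definition}

The columns of $AG$ indexed by $R$ span $e_i$ exactly when those of $G$ span $A^{-1}e_i$. Hence
\begin{equation}\label{eq:basis}
\Lambda(AG)=\Lambda_B(G),\qquad B=\{A^{-1}e_1,\dots,A^{-1}e_k\}.
\end{equation}
Given operations $A_1,\dots,A_r$, let $E$ be the union of the corresponding bases. Each $\Lambda(A_iG)$ is then a coordinate section of $\Lambda_E(G)$. Conversely, every spanning set $E$ is a union of bases.

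\begin{notation}
We let $\tau_G(v)$ be the largest rate at which $v$ alone can be served, and $s_G(v)$ the least size of a set in $\mR_v$. The parameter $\delta_i^1$ of \cite{ARS} equals $s_G(e_i)+1$. We write
$$\Delta(x):=\Bigl\{\lambda\ge0 \ \Big|\ \sum_v\lambda_v\le x\Bigr\},\qquad \delta(G):=\min_i\tau_G(e_i).$$
By convexity, $\delta(G)$ is the largest $x$ with $\Delta(x)\subseteq\Lambda(G)$.
\end{notation}

The following is the form of the triangle inequality that we need.

\begin{definition}
A function $\rho:E\to\R_{\ge0}$ is \textbf{subadditive} if
$$\rho(v)\le\sum_{u\in S}\rho(u)\qquad\text{whenever } S\subseteq E \text{ and } v\in E\cap\langle S\rangle.$$
\end{definition}

A statement holds \textbf{for large $q$} if it holds for all $q\ge q_0$, where $q_0$ depends only on $k$, $|E|$, and the accuracy $\eps$, if there is one. Extending the field preserves subadditivity. A set $E$ given over a small field can therefore always be treated over a finite extension.

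\section{Bounds for All Encoders of a Code}\label{sec:bounds}

We begin with a weighted form of the Total Capacity Bound of \cite{ARS}. It is an instance of linear programming duality, familiar from multicommodity flows \cite{OK}. For $w\in\R^n_{\ge0}$, put
$$|w|:=\sum_j w_j,\qquad \rho_w(v):=\min_{R\in\mR_v}\sum_{j\in R}w_j.$$

\begin{lemma}\label{lem:dual}
A vector $\lambda\ge0$ lies in $\Lambda_E(G)$ if and only if
\begin{equation}\label{eq:dual}
\sum_{v\in E}\rho_w(v)\lambda_v\le|w|\qquad\text{for all } w\in\R^n_{\ge0}.
\end{equation}
Every $\rho_w$ is subadditive, and so is $1/\tau_G$.
\end{lemma}

\begin{proof}
The load vectors of the allocations satisfying \eqref{c1} form a polytope $P\subseteq\R^n$. The minimum of $\langle w,\cdot\rangle$ on $P$ is the left side of \eqref{eq:dual}. By hyperplane separation, $P$ misses $(-\infty,1]^n$ exactly when this minimum exceeds $|w|$ for some $w\ge0$.

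If $v\in\langle S\rangle$, then a union of recovery sets of the elements of $S$ is a recovery set of $v$. Thus $\rho_w$ is subadditive. Finally, $1/\tau_G=\max_{|w|=1}\rho_w$, and a maximum of subadditive functions is subadditive.
\end{proof}

For $w=(1,\dots,1)$, inequality \eqref{eq:dual} is the \textbf{Total Capacity Bound} $\sum_v s_G(v)\lambda_v\le n$.

\begin{notation}
For a proper subspace $W\subseteq\F_q^k$, let $n_W$ be the number of columns of $G$ outside $W$. We put $\beta(G):=\min_W n_W/\codim W$. Equivalently, $\beta(G)=\min_\ell d_\ell/\ell$, where $d_1,\dots,d_k$ are the generalized Hamming weights \cite{Wei} of the code.
\end{notation}

The next lemma is the fractional form of Edmonds' base packing theorem \cite{Edmonds}. We include its short proof.

\begin{lemma}\label{lem:floor}
We have $\tau_G(v)\ge\beta(G)$ for every nonzero $v$.
\end{lemma}

\begin{proof}
Fix $w$, and let $W_x$ be the span of the columns of weight at most $x$. Choose a basis of columns greedily, by increasing weight. It has exactly $\codim W_x$ elements of weight above $x$. Every column outside $W_x$ has weight above $x$, so
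$$\rho_w(v)\le\int_0^\infty\codim W_x\,dx\le\frac1{\beta(G)}\int_0^\infty|\{j\mid w_j>x\}|\,dx=\frac{|w|}{\beta(G)}.$$
The claim follows from Lemma~\ref{lem:dual}.
\end{proof}

In the other direction, we sharpen a subspace argument in the spirit of \cite{geometric}.

\begin{lemma}\label{lem:two}
Let $v_1,\dots,v_M\notin W$ be pairwise non-proportional modulo a subspace $W$. Then
$$\min_i\tau_G(v_i)\le\frac{n_W}{2}\Bigl(1+\frac1M\Bigr).$$
\end{lemma}

\begin{proof}
The sets $(W+\langle v_i\rangle)\setminus W$ are disjoint. One of them, say the first, contains at most $n_W/M$ columns. Give these columns weight $1$, the other columns outside $W$ weight $1/2$, and the rest weight $0$. A recovery set of $v_1$ has at least one column outside $W$. If it has only one, that column lies in $W+\langle v_1\rangle$. Hence $\rho_w(v_1)\ge1$, and \eqref{eq:dual} applies.
\end{proof}

\section{Cube Systems}\label{sec:cubes}

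We now construct codes in which prescribed vectors have prescribed recovery costs. The starting point is the subset-sum structure of the Hadamard code, which gives every generator many disjoint recovery pairs. On its own, this structure also makes every subset sum cheap to recover. We remove those shortcuts by rescaling the generators, which we call \textbf{atoms}. The tool is the Cauchy--Binet approach to linear matroid intersection; see \cite{Lovasz}.

\begin{lemma}[Generic Scaling]\label{lem:scaling}
Let $(a_l)_{l\in L}$ be a finite family in $\F_q^k$, and let $P\subseteq\F_q^L$ be a set of \textbf{patterns}. Suppose that $q>|L|+k\,2^{|P|}(|E|+1)$. There are nonzero scalars $(\gamma_l)_{l\in L}$ with the following property. Put $g(b):=\sum_l\gamma_lb_la_l$. If $Q\subseteq P$, $v\in E$, and $v\in\langle g(b)\mid b\in Q\rangle$, then some $I\subseteq L$ satisfies:
\begin{enumerate}
\item the atoms $a_l$ with $l\in I$ are linearly independent and span a space containing $v$;
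\item the restrictions to $I$ of the patterns in $Q$ span $\F_q^I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the matrix whose columns are the patterns in $Q$. Let $X$ be a matrix with at most $k$ rows and with columns indexed by $L$. Call $I\subseteq L$ \emph{admissible} for $X$ if the columns of $X$ indexed by $I$ are independent, and so are the rows of $B$ indexed by $I$. Let $\nu(X)$ be the largest size of such a set.

By the Cauchy--Binet formula, a minor of order $t$ of $X\diag(\gamma)B$ has the form
$$\sum_{|I|=t}\det X_{J,I}\,\det B_{I,J'}\prod_{l\in I}\gamma_l .$$
Different sets $I$ give different monomials. Thus the rank is at most $\nu(X)$, with equality outside the zero set of a nonzero polynomial of degree at most $k$.

Let $M$ be the matrix of atoms, and $M_v$ its image under the quotient by $\langle v\rangle$. By the bound on $q$, we can choose nonzero $\gamma_l$ giving equality for all $Q$ and all $X\in\{M\}\cup\{M_v\mid v\in E\}$. Now suppose that $v$ lies in $U=\langle g(b)\mid b\in Q\rangle$. Then $\dim U=\nu(M)$ and $\dim U/\langle v\rangle=\nu(M_v)$, so $\nu(M_v)<\nu(M)$. A largest admissible set $I$ for $M$ is therefore not admissible for $M_v$. This means that the atoms indexed by $I$ span $v$.
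\end{proof}

We also use the following elementary fact.

\begin{lemma}\label{lem:random}
Let $U$ be a subspace and $v\notin U$. Let $y_1,\dots,y_t$ be independent uniform vectors, with $\dim U+t<k$. Then $v\in U+\langle y_1,\dots,y_t\rangle$ with probability at most $k/q$.
\end{lemma}

\begin{proof}
If $v$ first enters the span at step $i$, then $y_i$ lies in the proper subspace $U+\langle v,y_1,\dots,y_{i-1}\rangle$. This has probability at most $1/q$ for each $i$.
\end{proof}

\begin{proposition}[Cube Systems]\label{prop:cubes}
Let $E$ span $\F_q^k$ and let $F\le k$. Let $c_1,\dots,c_F:E\to\{0,\dots,k\}$ be subadditive, with $\sum_fc_f(v)\ge1$ for all $v$. For large $q$, there is a matrix $G$ with no zero column, whose servers form $F$ \textbf{pools} of a common size $m$, such that:
\begin{enumerate}
\item $\Lambda_E(G)$ contains every $\lambda\ge0$ with $\sum_v(c_f(v)+1)\lambda_v\le m$ for all $f$;
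\item if $R\in\mR_v$, $|R|<k$, and $c_f(v)\ge1$, then $R$ has at least $c_f(v)+1$ servers in pool $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take disjoint index sets $L_1,\dots,L_F$, each of size $d=\max_f\sum_vc_f(v)$. Assign $c_f(v)$ indices of $L_f$ to each $v\in E$, using no index twice. We make three choices in turn. Each has to avoid a number of bad events bounded in terms of $k$ and $|E|$, so each is possible for large $q$.

\emph{The atoms.} Put $a_l=0$ if $l$ is unassigned. Independently for each $v$, choose the atoms assigned to $v$ uniformly, subject to their sum being $v$. For a set $I$ of assigned indices, let $S(I)$ be the set of $u\in E$ all of whose indices lie in $I$. Any proper subfamily of the atoms of $u$ is jointly uniform. Hence the atoms indexed by $I$ span the sum of $\langle S(I)\rangle$ and the span of $|I|-|S(I)|$ independent uniform vectors. By Lemma~\ref{lem:random}, we can fix the atoms so that, for all such $I$ and all $v\in E$,
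\begin{equation}\label{eq:atoms}
|I|<k \text{ and } v\in\langle a_l\mid l\in I\rangle\quad\Longrightarrow\quad v\in\langle S(I)\rangle .
\end{equation}

\emph{The scaling.} Apply Lemma~\ref{lem:scaling} to all patterns with entries in $\{0,1,-1\}$ that are supported in a single $L_f$.

\emph{The base points.} Choose $x_1,\dots,x_F$ independently and uniformly. Pool $f$ has one server for each $X\subseteq L_f$, with column
$$x_f+\sum_{l\in X}\gamma_la_l .$$
Thus $m=2^d$. Let $R$ be a set of fewer than $k$ servers meeting $t$ pools. Fix one server of $R$ in each of these pools, and subtract its column from the other columns of $R$ in that pool. The $|R|-t$ differences span a space $U_R$ that does not depend on the base points. The columns of $R$ span the sum of $U_R$ and the span of $t$ independent uniform vectors. By Lemma~\ref{lem:random}, we can fix the base points so that no column vanishes and, for all $v\in E$,
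\begin{equation}\label{eq:base}
|R|<k \text{ and } R\in\mR_v\quad\Longrightarrow\quad v\in U_R .
\end{equation}

To prove the first claim, let $v\in E$. In each pool $f$, start from a uniformly random subset of $L_f$, and toggle the $c_f(v)$ indices assigned to $v$ one at a time. This visits $c_f(v)+1$ servers, each of which is uniform in the pool. Consecutive columns differ by a nonzero multiple of an atom, so the servers visited in all pools together recover $v$. In particular, $G$ has rank $k$. Serving every $v$ in this way puts load $\sum_v(c_f(v)+1)\lambda_v/m$ on each server of pool $f$.

For the second claim, apply \eqref{eq:base}, and then Lemma~\ref{lem:scaling} to the patterns of the differences spanning $U_R$. The resulting set $I$ has size less than $k$ and contains only assigned indices. By \eqref{eq:atoms} and subadditivity,
$$|I\cap L_f|\ge\sum_{u\in S(I)}c_f(u)\ge c_f(v)\ge1 .$$
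The patterns span $\F_q^I$, so at least $c_f(v)$ of them come from pool $f$. The number of servers of $R$ in that pool is one more than the number of its patterns.
\end{proof}

\section{Three Converses of the Triangle Inequality}\label{sec:main}

\subsection{When the Total Capacity Bound Is Sharp}

By convexity, the Total Capacity Bound describes $\Lambda_E(G)$ exactly when $\tau_G(v)=n/s_G(v)$ for all $v\in E$. We determine all the ways in which this can happen for several encoders at once.

\begin{theorem}[Exact Simplex Theorem]\label{thm:exact}
Let $E$ span $\F_q^k$ and let $s:E\to\{1,\dots,k\}$. Consider the following statements.
\begin{enumerate}
\item There is a matrix $G\in\F_q^{k\times n}$, for some $n$, with $s_G=s$ on $E$ and
$$\Lambda_E(G)=\Bigl\{\lambda\ge0\ \Big|\ \sum_{v\in E}s(v)\lambda_v\le n\Bigr\}.$$
\item The function $s-1$ is positive and subadditive.
\end{enumerate}
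The first implies the second for every $q$. The two are equivalent for large $q$.
\end{theorem}

\begin{proof}
Assume the first statement. An allocation serving $v$ at rate $n/s(v)$ must saturate every server and use only sets of size $s(v)$. Hence every server belongs to a smallest recovery set of $v$. If $s(v)=1$, then all columns are multiples of $v$, which contradicts $k\ge2$. Now let $v\in\langle S\rangle$. For each $u\in S$, choose a smallest recovery set containing server $1$. Their union recovers $v$, so
$$s(v)\le1+\sum_{u\in S}(s(u)-1).$$

Conversely, apply Proposition~\ref{prop:cubes} with $F=1$ and $c_1=s-1$. By its second claim and $s\le k$, we have $s_G\ge s$ on $E$. The Total Capacity Bound gives one inclusion, and the first claim of the proposition gives the other. Finally, $n/s(v)=\tau_G(v)\le n/s_G(v)$ forces $s_G(v)=s(v)$.
\end{proof}

\begin{example}
An elementary operation can replace $e_1$ by $e_1+e_2$ in \eqref{eq:basis}. Suppose that the regions before and after it are sharp Total Capacity Bounds, with coefficients $s_1,s_2,\dots,s_k$ and $s_1',s_2,\dots,s_k$. For large $q$, the coefficients that occur are exactly the integers in $\{2,\dots,k\}$ with
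$$|s_1-s_2|+1\le s_1'\le s_1+s_2-1 .$$
\end{example}

\begin{example}
Suppose that any $k$ columns of $(I_k\mid A^{-1})$ are independent. A column then lies in the span of others only if there are at least $k$ of them, so subadditivity is automatic. For large $q$, \emph{any} two coefficient vectors in $\{2,\dots,k\}^k$ describe $\Lambda(G)$ and $\Lambda(AG)$ for some $G$.
\end{example}

\begin{remark}
Exponential length is unavoidable in Theorem~\ref{thm:exact} when $s=2$ on a basis. The recovery pairs of each basis vector then carry a fractional perfect matching, so at least $n/3$ of them are disjoint. The code is thus locally decodable with two queries, and $n\ge2^{\Omega(k)}$ over every field \cite{DS}.
\end{remark}

\subsection{Maximal Service Rates}

We now drop all assumptions on the shape of the regions. The values of $\tau_G$ are the axis intercepts of the regions of all encoders, and $1/\tau_G$ is subadditive. The next result measures the distance between this necessary condition and a sufficient one. Its form resembles Bourgain's embedding theorem for finite metrics \cite{Bourgain}. We write $H_k=1+1/2+\dots+1/k$.

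\begin{theorem}[Distortion Theorem]\label{thm:distortion}
Let $\eps>0$. The following hold for large $q$.
\begin{enumerate}
\item Let $E$ span $\F_q^k$, let $\rho:E\to\R_{>0}$ be subadditive, and let $0<\theta<1$. There are a matrix $G$ with $k$ rows and a number $N>0$ such that, for all $v\in E$,
$$\frac N{\rho(v)}\le\tau_G(v)\le(D+\eps)\frac N{\rho(v)},\qquad D:=\frac2{1-\theta}\ln\Bigl(1+\frac{(1-\theta)k}{\theta}\Bigr).$$
\item There are a spanning set $E$ of size bounded in terms of $k$ and $\eps$, a subadditive $\rho:E\to\R_{>0}$, and $g\in E$ with the following property. Whenever $G$ has $k$ rows and $\tau_G\ge N/\rho$ on $E$, we have
$$\tau_G(g)\ge(2H_{k+1}-2-\eps)\frac N{\rho(g)} .$$
\end{enumerate}
\end{theorem}

Taking $\theta=1/2$ gives $D=4\ln(k+1)$. Taking $\theta=1/\ln k$ shows that the best possible factor is $(2+o(1))\ln k$ as $k\to\infty$.

\begin{proof}[Proof of the first part]
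Let $t_1<\dots<t_p$ be the values of $\rho$, and put $t_{p+1}=\infty$ and $E_j=\{v\in E\mid\rho(v)\le t_j\}$. Pool $j$ gets its own copy of $E_j$ as atoms. Its patterns are all the $0/1$ vectors supported on this copy. Apply Lemma~\ref{lem:scaling} to all pools together. Repeat the $2^{|E_j|}$ columns of pool $j$ equally often, so that its size $n_j$ satisfies
$$0\le n_j-2N\Bigl(\frac1{t_j}-\frac1{t_{j+1}}\Bigr)<2^{|E|}.$$
If $v\in E_j$, toggling the atom $v$ splits pool $j$ into $n_j/2$ recovery pairs for $v$. Summing over $j$ gives $\tau_G(v)\ge N/\rho(v)$.

For the upper bound, fix $v\in E$, and put $a=\theta\rho(v)/k$ and $b=(1-\theta)\rho(v)$. Give each server of pool $j$ the weight $\varphi(t_j)$, where
$$\varphi(t):=\min\{1,\max\{0,(t-a)/b\}\}.$$
Let $R\in\mR_v$. Lemma~\ref{lem:scaling} gives at most $k$ atoms spanning $v$. If $i_j$ of them belong to pool $j$, then $R$ has at least $i_j$ servers there. Subadditivity yields $\sum_ji_jt_j\ge\rho(v)$, and therefore
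$$\sum_ji_j\max\{0,t_j-a\}\ge\rho(v)-ka=b .$$
It follows that $\sum_ji_j\varphi(t_j)\ge1$, so $R$ has weight at least $1$. Since $\varphi$ is nondecreasing, Lemma~\ref{lem:dual} gives
$$\tau_G(v)\le\sum_jn_j\varphi(t_j)\le2N\int_0^\infty\frac{\varphi(t)}{t^2}\,dt+|E|2^{|E|}=\frac{2N}b\ln\frac{a+b}a+|E|2^{|E|}.$$
The main term equals $DN/\rho(v)$. It remains to take $N$ large.
\end{proof}

\begin{proof}[Proof of the second part]
For $0\le j\le k$, let $V_j=\langle e_1,\dots,e_{k-j}\rangle$, which has codimension $j$. Fix a large integer $M$. For $j\le k-2$, choose a set $E_j\subseteq V_j\setminus V_{j+1}$ of $k(M+1)$ vectors, any $k-j$ of which are independent. Vandermonde vectors $(x^{k-j-1},\dots,x,1,0,\dots,0)$ will do. Put $E_{k-1}=\{e_1\}$. Choose $g$ outside every proper subspace spanned by elements of $\bigcup_jE_j$. Let $E=\{g\}\cup\bigcup_jE_j$, and define
$$\rho=\frac1{j+2}\ \text{ on } E_j,\qquad\rho(g)=\sum_{j=0}^{k-1}\frac1{j+2}=H_{k+1}-1 .$$

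We check that $\rho$ is subadditive. Every element of $E$ outside $V_{j+1}$ has value at least $1/(j+2)$. A set spanning a vector of $E_j$ contains such an element. A subset of $E\setminus\{g\}$ spanning $g$ spans $\F_q^k$, so for each $j<k$ it has at least $j+1$ elements outside $V_{j+1}$. Its total value is then at least $\rho(g)$.

Suppose that $\tau_G\ge N/\rho$ on $E$, and let $W$ have codimension $\ell\ge1$. If $\ell=1$, some $v\in E_0$ lies outside $W$, and $n_W\ge\tau_G(v)\ge2N$. If $\ell\ge2$, put $j=\ell-2$. The image of $V_j$ modulo $W$ has dimension at least $2$. Hence each space $W+\langle v\rangle$ meets $V_j$ in a proper subspace, and contains fewer than $k$ elements of $E_j$. Thus $E_j$ has $M$ elements outside $W$ that are pairwise non-proportional modulo $W$. Each can be served at rate $N\ell$, so Lemma~\ref{lem:two} gives $n_W\ge2N\ell/(1+1/M)$.

By Lemma~\ref{lem:floor}, we conclude that $\tau_G(g)\ge\beta(G)\ge2N/(1+1/M)$. This is the claim when $M$ is large.
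\end{proof}

\subsection{Entire Regions}

Our last characterization concerns the whole joint region. To \textbf{store further objects} means to regard $E$ as a subset of $\F_q^{k'}$, with $k'\ge k$, by appending zeros. An operation $A$ then acts on the first $k$ objects and fixes the others, which receive no requests.

\begin{notation}\label{not:K}
Let $E$ span $\F_q^k$, and let
$$K=\Bigl\{\lambda\in\R^E_{\ge0}\ \Big|\ \sum_{v\in E}\rho_f(v)\lambda_v\le1\ \text{ for } 1\le f\le F\Bigr\}$$
be bounded, where $\rho_f\ge0$ and none of the $F$ inequalities is redundant. Every full-dimensional down-monotone polytope in $\R^E_{\ge0}$ has this form. After rescaling $K$, we assume that $1\le\max_f\rho_f(v)\le\Gamma$ for all $v$, where $\Gamma$ is the ratio of the largest to the smallest axis intercept. We say that $G$ \textbf{realizes $K$ with error $\eps$} if, for some $N>0$,
$$NK\subseteq\Lambda_E(G)\subseteq(1+\eps)NK .$$
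\end{notation}

\begin{theorem}[Joint Region Theorem]\label{thm:regions}
Let $K$ be as in Notation~\ref{not:K}. For every $q$, the following are equivalent.
\begin{enumerate}
\item For each $\eps>0$, some matrix over $\F_q$, possibly storing further objects, realizes $K$ with error $\eps$.
\item The functions $\rho_1,\dots,\rho_F$ are subadditive.
\end{enumerate}
Suppose that these hold, that $0<\eps\le1$, and that $k\ge21F^2\Gamma/\eps^2$. For large $q$, some matrix then realizes $K$ with error $\eps$ without further objects.
\end{theorem}

\begin{proof}
Write $\|\lambda\|=\max_f\sum_v\rho_f(v)\lambda_v$. Our normalization gives
\begin{equation}\label{eq:sum}
\sum_v\lambda_v\le F\|\lambda\|\qquad\text{for all } \lambda\ge0 .
\end{equation}

\emph{Necessity.} Assume the first statement, and let $S\subseteq E$ and $v\in E\cap\langle S\rangle$. Take $\lambda$ in the relative interior of the $f$th facet of $K$. All its coordinates are positive. Obtain $\lambda'\ge0$ by subtracting a small $x>0$ from each coordinate in $S$, and adding $x$ to the coordinate $v$. All inequalities in \eqref{eq:dual} have subadditive coefficients, so $N\lambda\in\Lambda_E(G)$ implies $N\lambda'\in\Lambda_E(G)$. Hence $\lambda'\in(1+\eps)K$ for every $\eps$, that is, $\lambda'\in K$. The $f$th inequality now gives $\rho_f(v)\le\sum_{u\in S}\rho_f(u)$.

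\emph{Sufficiency over every field.} We use the further objects as masks. Fix a small $\theta>0$ with $\theta(2\Gamma+F)<1/2$, and let $Z=E\times\{1,\dots,L\}$. Let $\mu_f$ be the product measure on $\{0,1\}^Z$ under which $\xi_{(v,l)}=1$ with probability $\theta\rho_f(v)$. Put
$$T_f:=\Bigl\{\xi\in\{0,1\}^Z\ \Big|\ \frac1L\sum_{l}\xi_{(v,l)}\le\theta\rho_f(v)+\theta^2\ \text{ for all } v\in E\Bigr\}.$$
Choose $L$ so large that $\mu_f(T_f)\ge1-\theta^2$ for all $f$. For each $f$ and $\xi\in T_f$, introduce a new standard basis vector $y_{f,\xi}$, and make it the column of one server. For each $z=(v,l)\in Z$, let $\lceil1/\theta\rceil$ servers have the column
$$g_z:=v+\sum_f\ \sum_{\xi\in T_f,\ \xi_z=1}y_{f,\xi}.$$
The resulting matrix $G$ has full rank, because $E$ spans $\F_q^k$.

Let $N=1/(\theta+F\theta^2)$ and $\lambda\in K$. Split the rate $N\lambda_v$ equally among the servers holding $g_{(v,1)},\dots,g_{(v,L)}$, and read the necessary masks along with each. These servers are not overloaded, since $N\lambda_v\le1/\theta$. By \eqref{eq:sum}, the load on the server of $y_{f,\xi}$ is at most
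$$N\sum_v\lambda_v(\theta\rho_f(v)+\theta^2)\le1 .$$
Thus $NK\subseteq\Lambda_E(G)$.

For the other inclusion, fix $f$. Give the server of $y_{f,\xi}$ weight $\mu_f(\xi)$, and all other servers weight $0$. Then $|w|\le1$. Let $R\in\mR_v$, where $\rho_f(v)>0$. Write $v$ as a combination of the columns of $R$, and let $\alpha_z$ be the total coefficient of $g_z$. Then $v=\sum_{(u,l)}\alpha_{(u,l)}u$, and $R$ contains the server of $y_{f,\xi}$ whenever $\xi\in T_f$ and $\sum_z\alpha_z\xi_z\ne0$.

By subadditivity, the sum of $\rho_f(u)$ over the pairs $(u,l)$ in the support of $\alpha$ is at least $\rho_f(v)$. Let $Z'$ be a minimal subset of the support with this property. Then $p:=\theta\sum_{(u,l)\in Z'}\rho_f(u)$ satisfies $\theta\rho_f(v)\le p\le2\theta\Gamma$. Draw $\xi$ from $\mu_f$, and condition on its coordinates outside $Z'$.
\begin{itemize}
\item If they contribute zero to $\sum_z\alpha_z\xi_z$, the sum is nonzero whenever exactly one coordinate in $Z'$ equals $1$. This has probability at least $p(1-p)$.
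\item Otherwise, the sum is nonzero whenever all coordinates in $Z'$ vanish. This has probability at least $1-p$.
\end{itemize}
Therefore $\rho_w(v)\ge\theta(1-2\theta\Gamma)\rho_f(v)-\theta^2$ for all $v\in E$. Using \eqref{eq:dual} for every $f$, and then \eqref{eq:sum}, we find that each $\lambda\in\Lambda_E(G)$ satisfies
$$\|\lambda\|\le\frac1{\theta(1-2\theta\Gamma-\theta F)}=\frac{1+\theta F}{1-2\theta\Gamma-\theta F}\,N .$$
This is at most $(1+\eps)N$ when $\theta$ is small.

\emph{Sufficiency without further objects.} Let $h=\lceil6F/\eps\rceil\le7F/\eps$ and $c_f=\lceil h\rho_f\rceil$. Rounding up preserves subadditivity. Moreover, $F\le k$, $c_f\le k$, and $\sum_fc_f\ge1$. Let $G$ and $m$ be given by Proposition~\ref{prop:cubes}, and put $N=m/(h+2F)$. For $\lambda\in K$, inequality \eqref{eq:sum} gives $\sum_v(c_f(v)+1)\lambda_v\le h+2F$. Hence $NK\subseteq\Lambda_E(G)$.

Given $\lambda\in\Lambda_E(G)$, fix a feasible allocation. Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ is the part served by sets of size less than $k$. Summing \eqref{c2} over each pool gives $\|\lambda'\|\le m/h$. Summing it over all servers gives $\sum_v\lambda''_v\le Fm/k$. Therefore
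\[
\|\lambda\|\le\frac mh+\frac{\Gamma Fm}k=N\Bigl(1+\frac{2F}h\Bigr)\Bigl(1+\frac{\Gamma Fh}k\Bigr)\le N\Bigl(1+\frac\eps3\Bigr)^2\le(1+\eps)N.\qedhere
\]
\end{proof}

\section{The Cost of Systematic Encoding}\label{sec:sys}

In this section we determine, up to an additive $1/2$, the largest factor by which an operation can change $\delta$. We call an encoder \textbf{systematic} if $e_1,\dots,e_k$ appear among its columns, in any positions. The ovals of \cite{oval} gain a factor tending to $3/2$ over such encoders when $k=3$.

\begin{theorem}\label{thm:systematic}
Over every field, for every $G$ and every invertible $A$, we have
$$\delta(AG)\ge\frac2{k+1}\,\delta(G).$$
On the other hand, let $0<\eps<1$. For large $q$, there is a matrix $G$ such that
$$\Bigl(\frac k2-\eps\Bigr)\Lambda(AG)\subseteq\Lambda(G)\qquad\text{whenever $AG$ is systematic.}$$
\end{theorem}

\begin{proof}
If $W$ has codimension $\ell$, then some $\ell$ standard basis vectors are independent modulo $W$. By Lemma~\ref{lem:two}, we have $n_W/\ell\ge2\delta(G)/(\ell+1)$. Hence $\beta(G)\ge2\delta(G)/(k+1)$, and the first claim follows from Lemma~\ref{lem:floor} and \eqref{eq:basis}.

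For the second, choose independent uniform vectors $x_1,\dots,x_M$. Let the $z$th block of $G$ consist of the $2^k$ columns $x_z+\sum_{i\in X}e_i$, with $X\subseteq\{1,\dots,k\}$. Then $n=M2^k$. Toggling $i$ splits the servers into recovery pairs for $e_i$, so $\Delta(n/2)\subseteq\Lambda(G)$.

Each column is uniform and independent of the other blocks. For large $q$, we may therefore assume that no column lies in a proper subspace spanned by columns of the other blocks. If $AG$ is systematic, then the basis $B$ in \eqref{eq:basis} consists of columns of $G$, and these lie in at most $k$ blocks. Recovery sets meeting these blocks carry total rate at most $k2^k$. Every other recovery set of a vector in $B$ spans $\F_q^k$, and so has at least $k$ servers. Thus $\Lambda(AG)\subseteq\Delta(k2^k+n/k)$. The claim follows by taking $M$ large.
\end{proof}

A polynomial gap already occurs for codes of constant rate.

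\begin{example}
Given $G\in\F_q^{k\times n}$, let $G'=(G+X\mid X)$, where $X$ is a uniform $k\times n$ matrix over a large extension field. Servers $j$ and $n+j$ together recover $G^j$, so $\Lambda(G)\subseteq\Lambda(G')$. Each column of $G'$ is uniform and independent of the other pairs. As in the previous proof, for a suitable $X$, every systematic encoder $AG'$ satisfies $\delta(AG')\le2+2n/k$.

Now fix $d\ge2$, and let $G$ be a systematic matrix of a $d$-variate lifted Reed--Solomon code. These codes can have rate tending to $1$, and each coordinate is recovered from the other points of any line through it \cite{GKS}. Then $G'$ has rate tending to $1/2$ and $\delta(G')\ge k^{1-1/d}$, whereas all systematic encoders of the same code have $\delta\le4+o(1)$.
\end{example}

\section{Conclusions and Future Work}\label{sec:end}

The regions of the encoders of a code are tied together by a triangle inequality. For sharp Total Capacity Bounds over large fields, a shifted form of it is an exact characterization. For maximal service rates over large fields, it is complete up to an asymptotically optimal factor $(2+o(1))\ln k$. For entire joint regions, it is complete up to scaling and arbitrarily small error, once further objects may be stored.

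Three questions remain open. The first is which further constraints appear over $\F_2$ when no objects may be added. The second is which families of regions survive when the length is polynomial in $k$. The third is which joint regions with many facets, or with widely varying intercepts, can be realized without further objects. By Theorem~\ref{thm:distortion}, the answer to the last question must involve more than subadditivity.

\end{document}
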